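\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\codim}{codim}

\title{On the Spectral Decay of ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ReLU networks are piecewise linear, and a theorem of Rahaman et al.\ ties their Fourier spectrum to the faces of their linear regions. Along a ray, the spectrum is $\cO(k^{-m-1})$, where $m$ is the least codimension of a face orthogonal to the ray. The existing proof applies Stokes' theorem recursively and sums over chains of faces. We give a proof by one convolution and one volume estimate: a suitable filter leaves the Fourier component unchanged, yet reduces the network to a function of size $\cO(k^{-1})$ on a set of volume $\cO(k^{-m})$. The argument needs no boundary integral, no induction on dimension and no formula for the transform of a polytope. The same filter gives the form of the numerators in the theorem, and covers networks without compact support.
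\end{abstract}

\section{Introduction}

Neural networks trained by gradient descent tend to fit the low frequencies of a target before the high ones. \citet{rahaman} named this the \emph{spectral bias}, and based their account of it on a theorem that describes the spectrum of an arbitrary ReLU network. Their proof reduces the network to indicator functions of polytopes. It then evaluates the transform of each polytope by the method of \citet{diaz}, descending from the polytope to its facets, from these to their facets, and so on. The decay rates emerge once all the resulting chains of faces are sorted by length.

Here we show that the descent can be skipped. Given a frequency of magnitude $k$, we build a filter of width $1/k$ that passes this frequency and \emph{does not respond} to the faces that are not orthogonal to it. The filtered network is $\cO(k^{-1})$ because the network is Lipschitz. It is supported in a thin tube around the orthogonal faces, which has volume $\cO(k^{-m})$ if their codimension is at least $m$. The product of these two bounds is the decay rate.

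\subsection*{Contributions}

\begin{enumerate}
\item We give a short, self-contained proof of Theorem~1 of \citet{rahaman}, for every depth, width and input dimension. It includes the fact that the numerators depend on $k$ only through phases (Section~\ref{sec:fourier}; the whole proof is Appendix~\ref{app:main}).
\item Without compact support, the spectrum may have no pointwise values in certain directions. We show that the same rates hold there in the sense of distributions (Section~\ref{sec:singular}).
\end{enumerate}

\section{Fourier analysis with a single filter} \label{sec:fourier}

\subsection{Preliminaries}

A ReLU network $f = f_\theta : \R^d \to \R$ is a composition of affine maps, with parameters $\theta$, and of the coordinatewise map $\sigma(t) = \max(0,t)$. We use only that $f$ is continuous and is affine on each of finitely many closed convex polyhedra $P_\epsilon$, which cover $\R^d$ and have nonempty, disjoint interiors. Thus
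\begin{equation} \label{eq:cpwl}
f(\x) = \sum_\epsilon 1_{P_\epsilon}(\x)\,(W_\epsilon \x + b_\epsilon) \quad \text{almost everywhere,}
\end{equation}
and $f$ is Lipschitz with constant $L_f = \max_\epsilon \|W_\epsilon\|$. We assume $f \not\equiv 0$, drop the terms of Eqn~\ref{eq:cpwl} that vanish identically, and call the remaining $P_\epsilon$ \emph{regions}.

A \emph{face} is a nonempty face of a region, the region itself included, and $V$ is the set of vertices of the regions. For a face $F$, let $F^\perp$ be the subspace of all $\kk$ for which $\kk\cdot\x$ is constant on $F$. Its dimension is $\codim F$. Put\footnote{Keeping the dropped polyhedra would enlarge $H_n^\theta$. The numerators we construct vanish off our $H_n^\theta$, so Theorem~\ref{thm:main} holds with the larger sets as well.}
\[
H_n^\theta = \bigcup_{\codim F = n} F^\perp,
\qquad
\Omega = \{\kk \neq 0 : \kk \notin F^\perp \text{ for every unbounded face } F\}.
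\]
The complement of $\Omega$ is a finite union of proper subspaces. If $f$ has compact support, then $\Omega = \R^d\setminus\{0\}$. Indeed, $f$ then vanishes on an open subset of each unbounded $P_\epsilon$, hence on all of it.

We write $\tilde f(\kk) = \int f(\x)\, e^{-i\kk\cdot\x}\,d\x$, and $\kk = k\uu$ with $k > 0$ and $\|\uu\| = 1$. For non-integrable $f$, the transform is the tempered distribution defined by $\langle \tilde f,\phi\rangle = \langle f,\tilde\phi\rangle$. Derivatives are distributional, and we use the basic rules for convolutions and Fourier transforms \citep[Chapters 4 and 7]{hormander}.

\subsection{Fourier Spectrum}

Fix a unit vector $\uu$. Call a face $F$ \emph{level} if $\uu \in F^\perp$, and let $Z$ be the union of the level faces. Every other face $F$ contains two points whose difference $\vv_F$ satisfies $\uu\cdot\vv_F \neq 0$. We differentiate twice along each of these vectors:
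\begin{equation} \label{eq:D}
D = \prod_{F \text{ not level}} \partial_{\vv_F}^2 .
\end{equation}
The product is not empty, since a region is never level.

\begin{lemma} \label{lem:support}
The distribution $Df$ vanishes outside $Z$.
\end{lemma}

The reason is that a polyhedron is locally invariant under translation along the smallest face containing a given point. On the other hand, $D$ multiplies the wave $e^{i\uu\cdot\x}$ by a nonzero constant. Applying $D$ to a bump function therefore gives the filter we want.

\begin{lemma} \label{lem:filter}
There is a smooth function $\psi$, supported in the unit ball and depending only on $\uu$ and the regions, with $\int\psi = 0$ and $\tilde\psi(\uu) = 1$, such that for all $k>0$ the function
\[
g_k(\x) = \int f(\x - \y/k)\,\psi(\y)\,d\y
\]
has the following properties:
\begin{enumerate}[label=(\roman*)]
\item $\tilde g_k = \tilde\psi(\cdot/k)\,\tilde f$;
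\item $|g_k| \le L_f \|\psi\|_1 / k$ everywhere;
\item $g_k$ vanishes outside the tube $Z_k$ of points at distance at most $1/k$ from $Z$.
\end{enumerate}
\end{lemma}

For $\uu\in\Omega$ the tube is bounded, and the three properties combine into
\begin{equation} \label{eq:tube}
|\tilde f(k\uu)| = |\tilde g_k(k\uu)| \le \int |g_k| \le \frac{L_f\|\psi\|_1}{k}\,\vol(Z_k).
\end{equation}
This inequality leads to the main result. The proofs are in Appendix~\ref{app:main}.

\begin{theorem}[{\citealp[Theorem 1]{rahaman}}] \label{thm:main}
Let $f_\theta$ be a ReLU network. On $\Omega$, its spectrum is a real-analytic function of the form
\begin{equation} \label{eq:main}
\tilde f_\theta(\kk) = \sum_{n=0}^{d} \frac{C_n(\theta,\kk)\,1_{H_n^\theta}(\kk)}{k^{n+1}},
\end{equation}
where each $C_n$ stays bounded as $k\to\infty$ along each ray. Moreover, the numerators can be chosen to depend on $k$ only through phases:
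\begin{equation} \label{eq:phases}
C_n(\theta,k\uu) = \sum_{\w\in V} c_{n,\w}(\theta,\uu)\, e^{-ik\,\uu\cdot\w}.
\end{equation}
\end{theorem}

\textbf{Discussion.} Two points relate this statement to the original one. First, \citet{rahaman} write $C_n = \Theta(1)$. In their Appendix C.2 this notation records that $k$ enters only through phases, and in their Appendix C.3 it becomes $\cO(1)$. Theorem~\ref{thm:main} gives both properties. By Eqn~\ref{eq:phases}, a numerator on a given ray is either identically zero, or bounded with positive mean square. A pointwise lower bound would be false, and so would an upper bound uniform in the direction. Appendix~\ref{app:size} gives examples, and recovers their bound in terms of $L_f$ and the number of regions.

Second, the original statement does not name a domain. With compact support, Theorem~\ref{thm:main} covers every $\kk\neq0$. Otherwise, a restriction such as $\kk\in\Omega$ is unavoidable in a pointwise formula, as we explain next.

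\section{Singular Directions Obey the Same Rates} \label{sec:singular}

Consider the single neuron $f(\x) = \sigma(x_1)$ on $\R^2$. Since $\partial_2 f = 0$, its spectrum is supported on the line $k_2 = 0$, which is the complement of $\Omega$. Since $f$ is not a polynomial, the support is not just the origin. So no function represents $\tilde f$ on $\R^2\setminus\{0\}$.

In such directions, decay has to be measured by moving a test function out along the ray. The rates of Eqn~\ref{eq:main} then hold without exception.

\begin{proposition} \label{prop:tested}
Let $f_\theta$ be a ReLU network, $\uu$ any unit vector and $\phi$ a Schwartz function. If $m$ is the least $n$ with $\uu\in H_n^\theta$, then
\begin{equation} \label{eq:tested}
\langle \tilde f_\theta, \phi(\cdot - k\uu)\rangle = \cO(k^{-m-1}) \qquad (k\to\infty).
\end{equation}
If there is no such $n$, the left side decays faster than every power of $k$.
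\end{proposition}

\textbf{Discussion.} The left side of Eqn~\ref{eq:tested} is the ordinary Fourier transform of $f\tilde\phi$ at $k\uu$. The proposition therefore describes any network seen through a smooth window, for instance one equal to $1$ on the data. Its proof (Appendix~\ref{app:tested}) is Eqn~\ref{eq:tube} with a decaying weight on the tube.

\section{Related Work}

The closest work is the original proof of \citet{rahaman}, whose route is also the one presented in the recent lecture notes of \citet{bombini}. It has four steps: a reduction to indicator functions, Stokes' theorem on every face with its induced measure and outward normals, an expansion over chains of faces, and a regrouping of the chains. The middle two are taken from \citet{diaz}, who point to an earlier formula of Barvinok; see also \citet{gravin} and \citet{lev}. One can shorten that proof by replacing the chains with an induction on dimension, but the integration over faces of every dimension remains. The recursion also ends in volumes of faces, so unbounded regions need a separate treatment. Our proof has none of the four steps, and Lemmas~\ref{lem:support} and~\ref{lem:filter} do not distinguish bounded from unbounded regions. The recursion does give closed expressions for the coefficients. These are not part of the theorem, and we do not derive them.

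A second route to the transform of a polytope goes through tangent cones. For generic frequencies, the formula of \citet{brion} writes it as a sum over vertices, and \citet{akopyan} treat non-convex polyhedra. For arbitrary frequencies, \citet{peterson} obtains a sum over the faces we call level, by decomposing the polytope into alternating sums of cones indexed by chains. Localization to level faces is thus a known phenomenon. Lemma~\ref{lem:support} is a local version of the principle, used in those works, that a cone containing a line contributes nothing. Eqn~\ref{eq:generic} below is a formula of Brion type, and reaching special directions as limits of generic ones is a familiar device, which Peterson also discusses. In the setting of Proposition~\ref{prop:tested}, \citet{brandolini} expand the transform of a smooth function on a simplex by iterated integration.

The ingredients of the filter are classical too. Products of directional derivatives are a basic tool for box splines \citep{deboor}. Filters that ignore edges in chosen directions are known in image processing as filters with directional vanishing moments \citep{do, velisavljevic}. Mollifying a distribution carried by a thin set, and then using the volume of the surrounding tube, is a standard argument in harmonic analysis \citep[see e.g.][]{agmon}. Our contribution is to combine these ideas into a direct proof of Theorem~\ref{thm:main}. We know of no earlier proof of this kind.

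\section{Conclusion}

We proved the spectral decay theorem for ReLU networks without computing the transform of any linear region. The proof also explains the exponent $m+1$. One power of $k$ comes from Lipschitz continuity, and the other $m$ from the volume of a tube around the faces orthogonal to the frequency.

\appendix

\section{The Spectrum of a Filtered Network} \label{app:main}

\subsection{Proof of Lemma~\ref{lem:support}}

\begin{proof}
Let $\x\notin Z$, and let $a1_P$ be a term of Eqn~\ref{eq:cpwl}, with $a$ affine. If $\x\notin P$, the term vanishes near $\x$. If $\x\in P$, consider the defining inequalities of $P$ that are tight at $\x$. The points of $P$ where all of them are tight form a face $F$, which contains $\x$ and so is not level. These inequalities are unchanged by translation along $\vv_F$, and they alone define $P$ near $\x$. Hence, near $\x$,
\[
\partial_{\vv_F} 1_P = 0
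\qquad\text{and so}\qquad
\partial_{\vv_F}^2 (a1_P) = 1_P\,\partial_{\vv_F}^2 a = 0 .
\]
The factors of $D$ commute, so $D(a1_P) = 0$ near $\x$. Now sum over the terms.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:filter}}

\begin{proof}
Take a smooth, even, nonzero $\rho\ge0$ supported in the unit ball. Since $\cos t > 0$ for $|t|\le1$,
\[
\widetilde{D\rho}(\uu) = \Big(\prod_{F \text{ not level}} (i\uu\cdot\vv_F)^2\Big) \int \rho(\y)\cos(\uu\cdot\y)\,d\y \neq 0 .
\]
Put $\psi = D\rho/\widetilde{D\rho}(\uu)$. Then $\tilde\psi(\uu) = 1$, and $\int\psi = 0$ because $\psi$ is a derivative of a compactly supported function.

The function $g_k$ is the convolution of $f$ with $k^d\psi(k\,\cdot)$, which gives (i). Since $\int\psi=0$, we have $g_k(\x) = \int \big(f(\x-\y/k) - f(\x)\big)\psi(\y)\,d\y$, which gives (ii). Finally, $g_k$ is a constant multiple of $f * D[\rho(k\,\cdot)] = (Df) * \rho(k\,\cdot)$, so Lemma~\ref{lem:support} gives (iii).
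\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\textbf{Step 1: The decay.} Let $\uu\in\Omega$ be a unit vector. All level faces are bounded, so $g_k$ has compact support and $\tilde g_k$ is entire. By (i), $\tilde f$ equals the analytic function $\tilde g_k/\tilde\psi(\cdot/k)$ near $k\uu$. Hence $\tilde f$ is analytic on $\Omega$ and $\tilde f(k\uu) = \tilde g_k(k\uu)$, so Eqn~\ref{eq:tube} follows from (ii) and (iii).

If no face is level, then $\tilde f(k\uu) = 0$ and we take all $C_n = 0$ on this ray. Otherwise, let $m$ be the least codimension of a level face. For $k\ge1$, the tube around a bounded face of codimension $n$ fits in a box with $n$ sides of length $2/k$ and $d-n$ sides of fixed length. Thus $\vol(Z_k) = \cO(k^{-m})$, and
\begin{equation} \label{eq:decay}
\tilde f(k\uu) = \cO(k^{-m-1}).
\end{equation}
Since $\uu\in H_m^\theta$, this already gives Eqn~\ref{eq:main} with bounded numerators: take $C_m = k^{m+1}\tilde f$ and the others zero. The next step refines this choice to obtain Eqn~\ref{eq:phases}.

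\textbf{Step 2: The phases.} Suppose first that $\uu$ is \emph{generic}, meaning that only vertices are level. For large $k$, the tube $Z_k$ then consists of disjoint balls of radius $1/k$ around the vertices. The network is affine on every sufficiently short segment starting at a vertex $\w$. So $f(\w+\z) = f(\w) + f_\w(\z)$ for small $\z$, where $f_\w(t\z) = t f_\w(\z)$ for all $\z$ and $t>0$. As $\int\psi = 0$, it follows that $g_k(\w+\z/k) = k^{-1}(f_\w*\psi)(\z)$ for $\|\z\|\le1$ and large $k$. Computing $\tilde g_k(k\uu)$ ball by ball gives
\begin{equation} \label{eq:generic}
k^{d+1}\tilde f(k\uu) = \sum_{\w\in V} e^{-ik\,\uu\cdot\w} \int_{\|\z\|\le1} (f_\w*\psi)(\z)\,e^{-i\uu\cdot\z}\,d\z .
\end{equation}
The integrals do not depend on $k$. Therefore
\begin{equation} \label{eq:ode}
\prod_{\w\in V}\Big(\frac{d}{dk} + i\,\uu\cdot\w\Big)\Big[k^{d+1}\tilde f(k\uu)\Big] = 0
\end{equation}
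for large $k$, and by analyticity for all $k>0$. The left side is continuous in $\uu\in\Omega$, and only finitely many proper subspaces contain non-generic directions in their union. So generic directions are dense, and Eqn~\ref{eq:ode} holds for \emph{every} unit vector $\uu\in\Omega$.

Solving this constant-coefficient equation gives a finite sum
\[
k^{d+1}\tilde f(k\uu) = \sum_{j\ge0} k^j E_j(k),
\]
where each $E_j$ is a linear combination of the phases $e^{-ik\,\uu\cdot\w}$. A nonzero combination $\sum_s \beta_s e^{-iks}$, with distinct real $s$, does not tend to zero, because its mean square over $[0,K]$ tends to $\sum_s|\beta_s|^2$. If the largest $j$ with $E_j\not\equiv0$ exceeded $d-m$, dividing by $k^j$ and using Eqn~\ref{eq:decay} would give $E_j(k)\to0$. So only $j\le d-m$ occur.

Set $C_n(\theta,k\uu) = E_{d-n}(k)$ for $m\le n\le d$, and $C_n = 0$ for $n<m$. A bounded level face of codimension $m$ has faces of every codimension from $m$ to $d$, all of them level. Hence $\uu\in H_n^\theta$ exactly when $m\le n\le d$, and Eqns~\ref{eq:main} and~\ref{eq:phases} both hold.
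\end{proof}

\section{Proof of Proposition~\ref{prop:tested}} \label{app:tested}

\begin{proof}
Take $\psi$ and $g_k$ from Lemma~\ref{lem:filter}. Choose $\chi\in C_c^\infty(\R^d)$ with $\chi\tilde\psi = 1$ on a ball of some radius $\delta>0$ around $\uu$. For $k\ge1$, put
\[
\phi_k(\bxi) = \chi(\uu+\bxi/k)\,\phi(\bxi),
\qquad
r_k(\bxi) = \big(1 - (\chi\tilde\psi)(\uu+\bxi/k)\big)\,\phi(\bxi).
\]
Then $\phi(\cdot-k\uu) = \tilde\psi(\cdot/k)\,\phi_k(\cdot-k\uu) + r_k(\cdot-k\uu)$, so (i) gives
\begin{equation} \label{eq:split}
\langle\tilde f,\phi(\cdot-k\uu)\rangle
= \int g_k(\x)\,\tilde\phi_k(\x)\,e^{-ik\uu\cdot\x}\,d\x
+ \int f(\x)\,\tilde r_k(\x)\,e^{-ik\uu\cdot\x}\,d\x .
\end{equation}
Each derivative of the two factors multiplying $\phi$ is bounded uniformly in $k$. So the $\phi_k$ are bounded in the Schwartz space. Since $r_k$ vanishes for $\|\bxi\|<\delta k$ and $\phi$ is a Schwartz function, every Schwartz seminorm of $r_k$ decays faster than every power of $k$. Both properties pass to the Fourier transforms.

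As $f$ grows at most linearly, the second integral in Eqn~\ref{eq:split} decays faster than every power of $k$. The first vanishes if no face is level. Otherwise, by (ii) and (iii), its modulus is at most a constant times
\[
\frac1k\int_{Z_k} (1+\|\x\|)^{-d-1}\,d\x .
\]
On the tube around a level face $F$ of codimension $n\ge m$, write $\x = \x'+\x''$ with $\x'$ parallel to $F$ and $\x''\in F^\perp$. The component $\x''$ lies in a fixed $n$-dimensional ball of radius $1/k$. The weight is at most $(1+\|\x'\|)^{-d-1}$, which is integrable in $\x'$. Each of the finitely many level faces thus contributes $\cO(k^{-n-1})$, which proves Eqn~\ref{eq:tested}.
\end{proof}

\section{On the Size of the Numerators} \label{app:size}

This appendix supports the discussion in Section~\ref{sec:fourier}. It is not used in the proofs above.

\textbf{There is no pointwise lower bound.} For $d=1$, the hat function $\sigma(x+1) - 2\sigma(x) + \sigma(x-1)$ has transform $2(1-\cos k)/k^2$. Since $H_0^\theta = \{0\}$, Eqn~\ref{eq:main} forces $C_1 = 2(1-\cos k)$, which has arbitrarily large zeros.

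\textbf{There is no upper bound uniform in the direction.} The pyramid $f(\x) = \sigma(1-\max(|x_1|,|x_2|))$ is a ReLU network on $\R^2$ with $\int f\,dx_2 = \sigma(1-x_1^2)$. Hence $\tilde f(k,0) = 4(\sin k - k\cos k)/k^3$. A uniform bound on $C_2$ for large $k$ would bound $k^3|\tilde f|$ off the finitely many lines of $H_1^\theta$, and by continuity on them too. The formula for $\tilde f(k,0)$ rules this out.

\textbf{The generic rate is attained.} If $f\not\equiv0$ has compact support, then $\tilde f$ is a nonzero entire function, so its real zeros form a null set. On generic rays, $\tilde f = C_d/k^{d+1}$. By Eqn~\ref{eq:phases}, $C_d$ therefore has positive mean square on almost every ray.

\textbf{Dependence on the network.} Let $f$ have compact support and $N_f$ regions. The proofs of Lemmas~\ref{lem:support} and~\ref{lem:filter} apply to the indicator of a single region $P$, with (ii) replaced by $|g_k|\le\|\psi\|_1$. They give $|\tilde 1_P(k\uu)| \le c(P,\uu)\,k^{-m}$ for $k\ge1$, where $c(P,\uu)$ depends only on $P$ and $\uu$. Since $\partial_\uu f = \sum_\epsilon (W_\epsilon\uu)\,1_{P_\epsilon}$, we obtain
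\[
k^{m+1}\,|\tilde f(k\uu)| \le N_f\,L_f\,\max_\epsilon c(P_\epsilon,\uu) \qquad (k\ge1).
\]
This is the $\cO(N_fL_f)$ estimate noted by \citet{rahaman}. Its constant, there as here, depends on the direction and on the geometry of the regions.

\end{document}
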